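\documentclass{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\T}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\twonorm}[1]{\|#1\|_{2}}
\newcommand{\opnorm}[1]{\|#1\|_{op}}
\newcommand{\indicator}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{auxiliary}[definition]{Auxiliary Result}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{On the Chromatic Number of Gaussian Vectors: \\ Exact Decoupling via Data-Dependent Colorings}
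\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random vector with a $K$-colorable dependency graph can be assembled, entry by entry, from $K$ vectors with independent entries. The dependency graph of a Gaussian vector is typically complete, however weak the correlations are. We ask how many colors are needed if the coloring may depend on the data. Up to a universal factor, the answer is the largest eigenvalue $\lambda$ of the correlation matrix. Every Gaussian vector $X$ can be coupled with $K = O(\lambda)$ vectors $Y^1,\dots,Y^K$, each having independent entries and the marginals of $X$, so that almost surely $X_i \in \{Y_i^1,\dots,Y_i^K\}$ for all $i$. Fewer than $\lambda$ vectors never suffice. We apply this to subadditive statistics, cover the dependent Erd\H{o}s-R\'enyi graph of \citet{roth} by $O(\lambda)$ ordinary ones with the same edge probability, and show that a stationary Gaussian sequence can be assembled from finitely many i.i.d.\ sequences exactly when it has a bounded spectral density. Such a representation follows neither from approximate tensorization of entropy nor from fractional colorings.
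\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

One way to carry a result from independent to dependent data is to find the property that its proof uses and to show that this property survives weak dependence. \citet{roth} does so for the inequality of \citet{mcdiarmid}. The property is approximate tensorization of entropy (ATE), which holds for well-conditioned Gaussians and, by \citet{alz}, for strongly log-concave and log-smooth measures.

Another way is to break the data into independent pieces. If a dependency graph of $X$ has a proper coloring with $K$ colors, the entries in each color class are independent, and any result for independent data applies to them. Together with its fractional variant, this idea underlies the work of \citet{janson} and the literature surveyed by \citet{zhangamini}. For the Gaussian vectors studied by \citet{roth} it seems useless. If all correlations are nonzero, $n$ colors are needed, even when the ATE constant is close to one. This objection, however, only concerns colorings that are chosen before the data are seen.
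\begin{center}
\textit{How many colors does a Gaussian vector need \\ if we may look at it before coloring it?}
\end{center}

The following definition makes this precise. Its color classes are the random sets $\{i : X_i = Y_i^k\}$.

\begin{definition}{Chromatic Number of a Random Vector}
\label{def:chi}

Let $X = (X_1,\dots,X_n)$ have marginals $\nu_1,\dots,\nu_n$ on standard Borel spaces. We define $\chi(X)$ as the smallest $K$ for which $X$ can be coupled with $Y^1,\dots,Y^K$, each of law $\nu_1\otimes\dots\otimes\nu_n$, such that almost surely
\begin{align*}
X_i \in \{Y_i^1,\dots,Y_i^K\} \quad\text{for all } i \in [n].
\end{align*}
\end{definition}

Like the color classes of a dependency graph, the vectors $Y^k$ may depend on each other. We have $\chi(X) = 1$ exactly for independent entries, and $\chi(X)$ is at most the chromatic number of any dependency graph. It cannot increase when functions are applied to the individual entries.

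Existing comparisons with independent data have a different form. The coupling of \citet{berbee} requires mixing and has a failure probability. \citet{lss} dominate binary fields of finite range by product measures of a different density. For Gaussians, \citet{roth} and \citet{zou} prove bounded differences inequalities in terms of condition numbers. \citet{cdp} show that $\E[\prod_i f_i(X_i)] \leq \prod_i \E[f_i(X_i)^\lambda]^{1/\lambda}$ for $f_i \geq 0$, where $\lambda$ is the largest eigenvalue of the correlation matrix. These Gaussian results bound expectations and tails and do not decompose the sample.

The closest work concerns Talagrand's convexity problems. \citet{hst} solve the Gaussian problem, in which vectors are assembled by addition. \citet[Theorem 1.19]{li} shows that a random set $S$ with $\P(T \subseteq S) \leq p^{|T|}$ for all $T$ is covered by two Bernoulli product sets of density $p$. We use a continuous version of his theorem. It does not apply to $X$ itself, because the density of two correlated Gaussians is unbounded relative to the product of their marginals. For instance, combined with the inequality above it covers an excursion set of density $p$ only by product sets of the much larger density $p^{1/\lambda}$. Our main task is to split the entries into a bounded number of random classes for which this loss disappears. The outcome is:
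\begin{center}
\textit{The chromatic number of a Gaussian vector is $\lambda$, up to a universal factor.}
\end{center}

\subsection{Organization}

Section \ref{sec:main} states the main theorem and reduces it to a coloring theorem for nearly isotropic Gaussians. Section \ref{sec:coloring} proves the coloring theorem and is the core of the paper. Section \ref{sec:applications} gives three applications and Section \ref{sec:conclusion} lists open questions. The appendix separates $\chi$ from ATE and from fractional colorings, and proves a vector balancing lemma.

\subsection{Notation}

Let $[n] := \{1,\dots,n\}$ and $\gamma := \mathcal N(0,1)$, and let $e_i$ be the $i$-th standard basis vector. For $T \subseteq [n]$ we write $x_T$ for a subvector, $B_{TT}$ for a principal submatrix and $\gamma^T$ for the product measure on $\R^T$. For $y \in \Z^n$ and an integer $\ell \geq 0$, the vector $y^{(\ell)}$ keeps the entries with $2^\ell \leq |y_i| < 2^{\ell+1}$ and sets the others to zero. We call it level $\ell$ of $y$ and put $y^{(<\ell)} := \sum_{\ell' < \ell} y^{(\ell')}$. The letter $C$ denotes universal constants that may change from line to line.

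\section{The Chromatic Number of Gaussians}
\label{sec:main}

\subsection{Exact Decoupling via Spread Sets}

The color classes we construct will have the following property.

\begin{definition}{Spread Set}

Let $X \in \R^n$ be a random vector and $S \subseteq [n]$ a random set on the same probability space. We call $S$ an $L$-spread set if for all nonempty $T \subseteq [n]$ and all Borel sets $U \subseteq \R^T$,
\begin{align*}
\P(T \subseteq S,\ X_T \in U) \leq L^{|T|}\,\gamma^T(U).
\end{align*}
\end{definition}

\begin{theorem}{Chromatic Number of Gaussians}
\label{thm:main}

Let $X \sim \mathcal N(\mu,\Sigma)$ on $\R^n$ with $\Sigma_{ii} > 0$ for all $i$, and let $\lambda$ be the largest eigenvalue of its correlation matrix. Then,
\begin{align*}
\lambda \leq \chi(X) \leq C\lambda.
\end{align*}
Moreover, $[n]$ has a deterministic partition into at most $C\lambda$ sets $I$ with $\chi(X_I) \leq 68$.
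\end{theorem}

\begin{remark}
The matrix $\Sigma$ may be singular. If it is invertible, the ATE constant used by \citet{roth} is $\kappa^\star = \lambda_{\max}(\Delta^{1/2}\Sigma\Delta^{1/2})$ with $\Delta = \operatorname{diag}(\Sigma\inv)$. Since $\Delta_{ii} \geq 1/\Sigma_{ii}$, we have $\lambda \leq \kappa^\star$ and hence $\chi(X) \leq C\kappa^\star$. No such bound holds for general measures fulfilling ATE (Theorem \ref{thm:ate}).
\end{remark}

\begin{proof}
Rescaling the entries does not change $\chi$, so let $\mu = 0$ and $\Sigma_{ii} = 1$.

Any coupling as in Definition \ref{def:chi} has $\twonorm{X}^2 \leq \sum_k \twonorm{Y^k}^2$. By convexity, for $0 < s < 1/2$,
\begin{align*}
\E[\exp(s\twonorm{X}^2/K)] \leq \E[\exp(s\twonorm{Y^1}^2)] < \infty.
\end{align*}
The left hand side is finite only if $s\lambda/K < 1/2$. Letting $s \to 1/2$ gives $K \geq \lambda$.

For the upper bound, apply Lemma \ref{lem:paving} with the constant $\varepsilon$ of Theorem \ref{thm:coloring}. This gives at most $C\lambda$ sets $I$, and Theorem \ref{thm:coloring} covers each of them by $17$ random sets that are $2$-spread. Splitting a $2$-spread set by independent fair coins gives two $1$-spread sets. By Lemma \ref{lem:spread}, each $1$-spread set is covered by two vectors of law $\gamma^I$. We draw these pairs conditionally independently given $X$ and all the random sets, which shows $\chi(X_I) \leq 68$. Finally, we complete every vector by independent standard Gaussians outside of $I$.
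\end{proof}

\subsection{Paving and Covering}

The reduction to nearly isotropic blocks uses the solution of the Kadison-Singer problem. The observation that paving also yields an ordering with bounded triangular part is due to \citet{oswald}.

\begin{lemma}{Ordered Paving}
\label{lem:paving}

For every $\varepsilon > 0$ there is $C_\varepsilon$ with the following property. If $\Sigma$ is a correlation matrix with $\opnorm{\Sigma} = \lambda$, then $[n]$ splits into at most $C_\varepsilon\lambda$ sets, each of which can be ordered such that its principal submatrix is $\mathrm{Id} + A + A\T$ with $A$ strictly lower triangular and $\opnorm{A} \leq \varepsilon$.
\end{lemma}

\begin{proof}
We use two results of \citet[Corollary 1.5 and Theorem 6.1]{mss}.
\begin{enumerate}
\item If $\sum_i u_iu_i\T = \mathrm{Id}$ and $\twonorm{u_i}^2 \leq \delta$, then for every $r$ the indices split into $r$ sets $I$ with $\opnorm{\sum_{i\in I} u_iu_i\T} \leq (r^{-1/2} + \delta^{1/2})^2$.
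\item There is a universal $r_0$ such that the indices of any symmetric matrix $B$ with zero diagonal split into $r_0$ sets $I$ with $\opnorm{B_{II}} \leq \opnorm{B}/2$.
\end{enumerate}
The matrix $\Sigma/\lambda$ is the Gram matrix of vectors with $\twonorm{u_i}^2 = 1/\lambda$ and $\sum_i u_iu_i\T \preceq \mathrm{Id}$. Add short vectors to reach the identity and apply the first result with $r = \lceil\lambda\rceil$. The resulting blocks of $\Sigma$ have norm at most $4$. Applying the second result a number of times that depends only on $\varepsilon$, we obtain blocks $\mathrm{Id} + B$ with $\opnorm{B} \leq \varepsilon/(2r_0)$.

It remains to show that any symmetric $B$ with zero diagonal has an ordering whose lower triangular part has norm at most $2r_0\opnorm{B}$. We use induction on the size and assume $B \neq 0$. List the $r_0$ sets of the second result one after another and order each by induction. The triangular part outside the diagonal blocks is a sum of at most $r_0$ submatrices of $B$, so its norm is at most $r_0\opnorm{B}$. The part inside the blocks has norm at most $2r_0\opnorm{B}/2$.
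\end{proof}

The next lemma extends \citet[Theorem 1.19]{li} from sets to real-valued entries. Both the signed kernel and the passage to many copies are adapted from his proof.

\begin{lemma}{Covering a Spread Set}
\label{lem:spread}

If $S$ is $1$-spread, then $(S,X)$ can be coupled with $Y, Y' \sim \gamma^n$ such that almost surely $X_i \in \{Y_i, Y_i'\}$ for all $i \in S$.
\end{lemma}

\begin{proof}
Concatenate $N$ independent copies of $(S,X)$ to a pair $(\mathbf S,\mathbf X)$ indexed by $[N]\times[n]$. It is again $1$-spread. Call a realization typical if the empirical measure of its $N$ blocks is within Prokhorov distance $\delta_N$ of the law of $(S,X)$. Define typical $y \in (\R^n)^N$ in the same way with respect to $\gamma^n$. By the law of large numbers we can choose $\delta_N \to 0$ such that both notions hold with probability tending to one.

Let $f$ be the indicator of the typical $y$. Its Hoeffding components are, for $T \subseteq [N]\times[n]$,
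\begin{align*}
f_T(x_T) := \int f \, d\Big(\bigotimes_{i\in T}(\delta_{x_i} - \gamma)\otimes\gamma^{T^c}\Big).
\end{align*}
We have $f_\emptyset \to 1$. Spreadness and orthogonality give
\begin{align*}
\E\Big[\sum_{\emptyset\neq T\subseteq\mathbf S} f_T(\mathbf X_T)^2\Big] \leq \sum_{T\neq\emptyset}\int f_T^2\,d\gamma^T = \operatorname{Var}(f) \to 0.
\end{align*}
For large $N$ there is thus a typical $(s,x)$ with $\sum_{T\subseteq s}(-1)^{|T|}f_T(x_T)^2 > 0$. This sum is the integral of $f(y)f(y')$ against the signed product measure whose factor for $(y_i,y_i')$ is $\gamma\otimes\gamma$ if $i \notin s$, and
\begin{align*}
\gamma\otimes\gamma - (\delta_{x_i}-\gamma)\otimes(\delta_{x_i}-\gamma) = \delta_{x_i}\otimes\gamma + \gamma\otimes\delta_{x_i} - \delta_{x_i}\otimes\delta_{x_i}
\end{align*}
if $i \in s$. This measure is concentrated on the pairs with $x_i \in \{y_i,y_i'\}$ for all $i \in s$. Hence there is such a pair with $y$ and $y'$ both typical.

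Consider the empirical measures of the $N$ blocks of $(s,x,y,y')$. Their marginals converge to the laws of $(S,X)$, $Y$ and $Y'$, so they are tight. The covering condition defines a closed set, so any limit point is a coupling as claimed.
\end{proof}

\section{Data-Dependent Colorings}
\label{sec:coloring}

\begin{theorem}{Coloring a Nearly Isotropic Gaussian}
\label{thm:coloring}

There is a universal $\varepsilon > 0$ with the following property. Let $X \sim \mathcal N(0,\Sigma)$ with $\Sigma = \mathrm{Id} + A + A\T$, where $A$ is strictly lower triangular and $\opnorm{A} \leq \varepsilon$. Then, on an extended probability space, $[n]$ is the union of $17$ random sets that are $2$-spread.
\end{theorem}

The theorem follows from Lemmas \ref{lem:induced}, \ref{lem:signs} and \ref{lem:classes}. Throughout this section, $B := A + A\T$, so that $\opnorm{B} \leq 2\varepsilon$. The constants $C$ do not depend on $\varepsilon$, which we take sufficiently small.

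Let $\rho_T$ be the density of $X_T$ with respect to $\gamma^T$. A set $S$ is $2$-spread if
\begin{align}
\label{eq:goal}
\rho_T(x)\,\P(T\subseteq S \mid X_T = x) \leq 2^{|T|}
\end{align}
for all $T$ and almost all $x$. For any $\xi \in \R^T$ we have $x\T\Sigma_{TT}\inv x \geq 2\xi\T x - \xi\T\Sigma_{TT}\xi$, and therefore
\begin{align}
\label{eq:density}
\rho_T(x) \leq (1-2\varepsilon)^{-|T|/2}\exp\Big(\tfrac12\twonorm{x-\xi}^2 + \tfrac12\xi\T B_{TT}\xi\Big).
\end{align}
We thus have to make a set $T$ with large interaction $\xi\T B_{TT}\xi$ exponentially unlikely to be monochromatic. A uniformly random coloring only gains a constant factor per entry, while the interaction per entry is unbounded.

\subsection{Removing Small and Induced Entries}

Let $a := \Sigma\inv X$. Since $\E[aX\T] = \mathrm{Id}$, the vector $a_{T^c}$ is independent of $X_T$ for every $T$. Define
\begin{align*}
J := \{i : 1 \leq |X_i| \leq 2|a_i|\}.
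\end{align*}
An entry outside of $J$ is either small or largely explained by the other entries. These entries form the first color class.

\begin{lemma}{The First Class}
\label{lem:induced}

The set $J^c$ is $2$-spread.
\end{lemma}

\begin{proof}
Since $X - a = Ba$, every $i \notin J$ satisfies $X_i^2 \leq 1 + 4(Ba)_i^2$. Gaussian regression gives $(Ba)_T = B_{TT}\Sigma_{TT}\inv X_T + \zeta$, where $\zeta$ is centered, independent of $X_T$, and has covariance at most $(B\Sigma\inv B)_{TT} \preceq 8\varepsilon^2\,\mathrm{Id}$. Given $X_T = x$, the event $T \subseteq J^c$ therefore implies
\begin{align*}
\twonorm{x}^2 \leq |T| + 128\varepsilon^2\twonorm{x}^2 + 8\twonorm{\zeta}^2, \quad\text{and so}\quad \twonorm{x}^2 \leq 2|T| + 16\twonorm{\zeta}^2.
\end{align*}
By \eqref{eq:density} with $\xi = x$ we have $\rho_T(x) \leq (1-2\varepsilon)^{-|T|/2}\exp(\varepsilon\twonorm{x}^2)$. Markov's inequality bounds the left hand side of \eqref{eq:goal} by
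\begin{align*}
(1-2\varepsilon)^{-|T|/2}e^{2\varepsilon|T|}\,\E[\exp(16\varepsilon\twonorm{\zeta}^2)] \leq e^{C\varepsilon|T|} \leq 2^{|T|}.
\end{align*}
\end{proof}

For $i \in J$ let $\eta_i$ be $X_i$ rounded to an integer towards zero, and let $\eta_i := 0$ for $i \notin J$. The point of the definition of $J$ is that large entries of $\eta$ stay unlikely under any conditioning on other entries of $X$.

\begin{lemma}{Conditional Tails}
\label{lem:tails}

Let $q(k) := 2e^{-k^2/10}$. For disjoint $T, V \subseteq [n]$ and integers $k_j \geq 1$,
\begin{align*}
\P(|\eta_j| = k_j \text{ for all } j\in V \mid X_T) \leq \prod_{j\in V} q(k_j).
\end{align*}
\end{lemma}

\begin{proof}
The event implies $\sum_{j\in V} s_jk_ja_j \geq \twonorm{k}^2/2$ for one of the $2^{|V|}$ sign vectors $s$. Each such sum is a centered Gaussian, independent of $X_T$, with variance at most $\twonorm{k}^2/(1-2\varepsilon)$. It exceeds $\twonorm{k}^2/2$ with probability at most $\exp(-(1-2\varepsilon)\twonorm{k}^2/8) \leq \exp(-\twonorm{k}^2/10)$.
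\end{proof}

\subsection{Coloring by Balanced Signs}

For $j \in J$ let $\ell_j := \lfloor\log_2|\eta_j|\rfloor$ be its level. We split $B$ into interactions between different levels and within a level. For $i,j \in J$ put
\begin{align*}
D_{ji} := B_{ji}\indicator{\ell_i < \ell_j}, \qquad W_{ji} := A_{ji}\indicator{\ell_i = \ell_j}, \qquad M := D + D\T,
\end{align*}
and let all other entries be zero. On $J\times J$ we have $B = M + W + W\T$. The matrix $W$ is block diagonal, so $\opnorm{W} \leq \varepsilon$ and $\opnorm{M} \leq 4\varepsilon$. We have no such bound for $D$, since it is a triangular truncation in an order determined by the data.

The idea is to attach random signs to $\eta$ and to accept an entry if it interacts negatively with the signed entries above it. If all entries of $T$ are accepted with the same sign, their interaction must be cancelled by the signed entries outside of $T$, which is unlikely. Two antithetic signings ensure that every entry is accepted at least once. Vector balancing makes up for the missing bound on $D$. Let $\beta := 60$ be the constant of Auxiliary Result \ref{aux:balancing}.

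\begin{lemma}{Antithetic Balanced Signings}
\label{lem:signs}

There are random vectors $v^1,v^2,w^1,w^2$, whose $i$-th entries all have modulus $|\eta_i|$, such that $(v^1,v^2)$ and $(w^1,w^2)$ are independent given $X$ and the following holds.
\begin{enumerate}
\item[(a)] For every $i$, $\ \min_{r=1,2} v_i^r(D\T v^r)_i \leq 0$ and $\min_{r=1,2} w_i^r(W\T w^r)_i \leq 0$.
\item[(b)] For $v \in \{v^1,v^2\}$ and every $j$, both $|(Dv)_j|$ and $|(Wv)_j|$ are at most $7\beta\varepsilon|\eta_j|$.
\item[(c)] For $y \in \{v^1,v^2,w^1,w^2\}$ and every $h \in \R^n$, $\ \E[\exp(h\T y)\mid X] \leq \prod_j\cosh(\beta h_j\eta_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We condition on $X$. The construction uses only $\eta$, which takes countably many values.

We define $v^1,v^2$ from the highest level downwards. For $i$ at level $\ell$, the number $(D\T v^r)_i$ involves only higher levels and is already known. Let $s_i^r \in \{\pm1\}$ be its sign, with zero counted as positive, and set
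\begin{align}
\label{eq:antithetic}
v_i^1 := \tau_is_i^1|\eta_i|, \qquad v_i^2 := -\tau_is_i^2|\eta_i|.
\end{align}
This gives (a) for any signs $\tau_i$. We draw the signs of level $\ell$ from Auxiliary Result \ref{aux:balancing}, applied to the vectors
\begin{align*}
|\eta_i|\,\big(s_i^1Be_i,\ s_i^1Ae_i,\ s_i^2Be_i,\ s_i^2Ae_i\big) \in \R^{4n}.
\end{align*}
Their norms are at most $2^{\ell+1}\sqrt{10}\,\varepsilon \leq 7\cdot2^\ell\varepsilon$. For $v \in \{v^1,v^2\}$, all entries of $Bv^{(\ell)}$ and $Av^{(\ell)}$ are thus bounded by $7\beta\varepsilon2^\ell$. For $j \in J$ we have $(Dv)_j = \sum_{\ell<\ell_j}(Bv^{(\ell)})_j$ and $(Wv)_j = (Av^{(\ell_j)})_j$, which proves (b). Property (c) follows by conditioning on one level after another.

We define $w^1,w^2$ for $i = n,\dots,1$. The number $(W\T w^r)_i$ involves only indices $j > i$. We let $s_i^r$ be its sign and use the rule \eqref{eq:antithetic} with fresh independent uniform signs $\tau_i$. Properties (a) and (c) follow as before.
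\end{proof}

For $v \in \{\pm v^1,\pm v^2\}$ and $w \in \{\pm w^1,\pm w^2\}$ define the color class
\begin{align*}
S(v,w) := \big\{i\in J :\ v_i = w_i = \eta_i,\quad \eta_i(D\T v)_i \leq 0,\quad \eta_i(W\T w)_i \leq 0\big\}.
\end{align*}
The products in (a) do not change when a vector is negated. These $16$ classes therefore cover $J$.

\subsection{Spreadness from a Cluster Expansion}

\begin{lemma}{The Remaining Classes}
\label{lem:classes}

Each of the sets $S = S(v,w)$ is $2$-spread.
\end{lemma}

\begin{proof}
Fix $T$ and condition on $X_T = x$. We may assume $|x_i| \geq 1$ for all $i \in T$. Let $\xi \in \Z^n$ be $x$ rounded towards zero on $T$, and zero elsewhere. We will show that
\begin{align}
\label{eq:key}
\P(T\subseteq S\mid X_T = x)\,\exp\big(\tfrac12\xi\T B\xi\big) \leq \exp(C\varepsilon^2|T|).
\end{align}
Together with \eqref{eq:density}, this bounds the left hand side of \eqref{eq:goal} by $\exp((\frac12 + C\varepsilon)|T|) \leq 2^{|T|}$.

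\textit{Step 1: The cluster of $T$.} We treat separately the entries that interact strongly with $T$, those that interact strongly with these, and so on. Put $c := 1/(40\beta)$. For $z \in \Z^n$ supported on $T^c$ and $\ell \geq 0$, define
\begin{align*}
\phi_j(\ell) &:= |(B(\xi+z)^{(<\ell)})_j| + |(A\xi^{(\ell)})_j|, \\
N_\ell &:= \{j : \phi_j(\ell) > c2^\ell\}, \qquad m_\ell := |T| + |\supp z^{(<\ell)}|.
\end{align*}
These quantities depend on $z$ only through $z^{(<\ell)}$. The norm bounds on $A$ and $B$ give
\begin{align}
\label{eq:phi}
\sum_j\phi_j(\ell)^2 \leq 16\varepsilon^24^\ell m_\ell, \quad\text{and so}\quad |N_\ell| \leq \delta m_\ell \quad\text{with } \delta := 16\varepsilon^2/c^2.
\end{align}
Call $(z,u) \in \Z^n\times\Z^n$ admissible if $|u_j| = |z_j|$ for all $j$ and $\supp z^{(\ell)} \subseteq N_\ell\setminus T$ for all $\ell$.

On the event $T \subseteq S$ we construct a set $H \subseteq J\setminus T$ from the lowest level upwards. With $z$ the restriction of $v$ to the part of $H$ found so far, an index $j \in J\setminus T$ of level $\ell$ is added to $H$ exactly if $j \in N_\ell$. In the end, let $z$ and $u$ be the restrictions of $v$ and $w$ to $H$. Then $(z,u)$ is admissible and
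\begin{align*}
v = \xi + z + g, \qquad w = \xi + u + g',
\end{align*}
where $g$ and $g'$ are supported on $J\setminus(T\cup H)$. Every $j$ in this last set satisfies $j \notin N_{\ell_j}$.

\textit{Step 2: A pathwise inequality.} Summing the conditions in the definition of $S$ over $i \in T$ gives $v\T D\xi \leq 0$ and $w\T W\xi \leq 0$. We expand both expressions and substitute $\xi = v - z - g$ in the terms $z\T D\xi$ and $u\T W\xi$. Using $z\T Dz = \frac12z\T Mz$ and $z\T Dg = g\T Mz - g\T Dz$, we get
\begin{align*}
v\T D\xi &= \xi\T D\xi + z\T Dv - \tfrac12z\T Mz - g\T Mz + g\T D(\xi+z), \\
w\T W\xi &= \xi\T W\xi + u\T Wv - u\T Wz - g\T W\T u + (g')\T W\xi.
\end{align*}
The first terms add up to $\frac12\xi\T B\xi$. The second terms are at most $7\beta\varepsilon\twonorm{z}^2$ in modulus by Lemma \ref{lem:signs}(b). The third terms are controlled by the norms of $M$ and $W$. Hence,
\begin{align}
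\label{eq:pathwise}
\tfrac12\xi\T B\xi \leq C\varepsilon\twonorm{z}^2 + g\T\big(Mz + W\T u - D(\xi+z)\big) - (g')\T W\xi.
\end{align}
For any admissible pair $(z,u)$, define the deterministic numbers
\begin{align*}
\alpha_j(\ell) &:= (Bz - Bz^{(\ell)} + A\T u^{(\ell)})_j, \\
b_j(\ell) &:= \big(\alpha_j(\ell) - (B(\xi+z)^{(<\ell)})_j\big)\indicator{j\notin N_\ell}, \\
b_j'(\ell) &:= -(A\xi^{(\ell)})_j\,\indicator{j\notin N_\ell}.
\end{align*}
The coefficients of $g_j$ and $g_j'$ in \eqref{eq:pathwise} are $b_j(\ell_j)$ and $b_j'(\ell_j)$. We now sum over all admissible pairs, writing $H = \supp z$, and obtain
\begin{align}
\label{eq:union}
\indicator{T\subseteq S}\,e^{\xi\T B\xi/2} &\leq \sum_{(z,u)}e^{C\varepsilon\twonorm{z}^2}\,Z_{z,u}, \\
Z_{z,u} &:= \indicator{|\eta_j| = |z_j| \text{ on } H}\exp\Big(\sum_{j\in J\setminus(T\cup H)}\big(v_jb_j(\ell_j) + w_jb_j'(\ell_j)\big)\Big). \nonumber
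\end{align}

\textit{Step 3: The weight of one cluster.} Fix an admissible pair and let $\alpha_j := \sup_\ell|\alpha_j(\ell)|$. Bounding suprema over levels by Euclidean norms over levels shows that
\begin{align}
\label{eq:alpha}
\twonorm{\alpha} \leq (2\varepsilon + 2\varepsilon + \varepsilon)\twonorm{z}.
\end{align}
For $k \geq 1$ let $\ell(k) := \lfloor\log_2k\rfloor$. Put $\psi_j(0) := 0$ and
\begin{align*}
\psi_j(k) := \cosh\Big(\beta k\big(|b_j(\ell(k))| + |b_j'(\ell(k))|\big)\Big) - 1.
\end{align*}
By Lemma \ref{lem:signs}(c), the conditional independence of $v$ and $w$, and $\cosh(s)\cosh(t) \leq \cosh(|s|+|t|)$,
\begin{align*}
\E[Z_{z,u}\mid X] \leq \indicator{|\eta_j| = |z_j| \text{ on } H}\prod_{j\notin T\cup H}\big(1 + \psi_j(|\eta_j|)\big).
\end{align*}
We expand the product, whose terms are nonnegative, and apply Lemma \ref{lem:tails} to each term:
\begin{align}
\label{eq:weight}
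\E[Z_{z,u}\mid X_T = x] \leq \prod_{j\in H}q(|z_j|)\prod_{j\notin T\cup H}\Big(1 + \sum_{k\geq1}q(k)\psi_j(k)\Big).
\end{align}
By the definition of $N_\ell$, the argument of the hyperbolic cosine in $\psi_j(k)$ is at most $\beta k(\alpha_j + \min\{\phi_j(\ell(k)), ck\})$. We have $\cosh(t) - 1 \leq \frac12t^2e^t$ for $t \geq 0$, and $\beta k\alpha_j + \beta ck^2 \leq k^2/20 + 10\beta^2\alpha_j^2$. Therefore,
\begin{align*}
1 + \sum_{k\geq1}q(k)\psi_j(k) \leq e^{10\beta^2\alpha_j^2}\Big(1 + 2\beta^2\sum_{k\geq1}k^2e^{-k^2/20}\big(\alpha_j^2 + \phi_j(\ell(k))^2\big)\Big).
\end{align*}
By \eqref{eq:phi}, $\sum_j\phi_j(\ell(k))^2 \leq 16\varepsilon^2k^2(|T| + \twonorm{z}^2)$. Together with \eqref{eq:alpha}, this bounds the second product in \eqref{eq:weight} by $\exp(C\varepsilon^2(|T| + \twonorm{z}^2))$. We insert this in \eqref{eq:union}. For small $\varepsilon$ the factors $q(|z_j|)$ absorb all terms involving $\twonorm{z}^2$, and
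\begin{align}
\label{eq:sum}
\P(T\subseteq S\mid X_T = x)\,e^{\xi\T B\xi/2} \leq e^{C\varepsilon^2|T|}\sum_{(z,u)}\ \prod_{j\in\supp z}2e^{-z_j^2/20}.
\end{align}

\textit{Step 4: Summing over clusters.} Counting the four signs of $(z_j,u_j)$, the total weight of one index at level $\ell$ is $\omega_\ell := \sum_{2^\ell\leq k<2^{\ell+1}}8e^{-k^2/20}$. Put $\theta_\ell := e\delta\sum_{\ell'\geq\ell}\omega_{\ell'}$, so that $\theta_\ell \leq \theta_0 \leq C\varepsilon^2 \leq 1$.

We claim that, once the levels below $\ell$ are fixed, the admissible choices of the remaining levels have total weight at most $\exp(\theta_\ell m_\ell)$. By monotone convergence it suffices to allow finitely many levels, and we use downward induction. Above the highest allowed level the weight is one. At level $\ell$ we choose a subset of $N_\ell$, and each chosen index increases $m_{\ell+1}$ by one. By \eqref{eq:phi} the total weight is at most
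\begin{align*}
e^{\theta_{\ell+1}m_\ell}\big(1 + \omega_\ell e^{\theta_{\ell+1}}\big)^{|N_\ell|} \leq \exp\big((\theta_{\ell+1} + e\delta\omega_\ell)m_\ell\big) = e^{\theta_\ell m_\ell}.
\end{align*}
Since $m_0 = |T|$, the sum in \eqref{eq:sum} is at most $\exp(C\varepsilon^2|T|)$. This proves \eqref{eq:key}.
\end{proof}

\section{Applications}
\label{sec:applications}

Each of the following applications uses that Theorem \ref{thm:main} covers all entries at once, with probability one.

\subsection{Subadditive Statistics}

\begin{definition}{Subadditive Statistic}

A subadditive statistic is a measurable function $f(x,S) \geq 0$ of $x \in \R^n$ and $S \subseteq [n]$ that depends on $x$ only through $x_S$ and fulfills
\begin{align*}
f(x,S) \leq f(x,S\cup S') \leq f(x,S) + f(x,S').
\end{align*}
We write $f(x) := f(x,[n])$.
\end{definition}

Examples are the length of the longest increasing subsequence, the rank of vectors $g_i(x_i)$, the number of sets from a given family needed to cover the sample, and the chromatic number of a graph in which the presence of the edge $\{i,j\}$ is determined by $(x_i,x_j)$.

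\begin{corollary}{Tail Comparison for Subadditive Statistics}
\label{cor:subadditive}

Let $X$ be as in Theorem \ref{thm:main}, let $K := \chi(X) \leq C\lambda$, and let $Y$ have independent entries with the same marginals. For every subadditive statistic $f$ and all $t \geq 0$,
\begin{align*}
\P(f(X) > Kt) \leq K\,\P(f(Y) > t).
\end{align*}
If changing $x_i$ changes $f(x)$ by at most $c_i$, then also
\begin{align*}
\P\big(f(X) \geq K(\E[f(Y)] + t)\big) \leq \exp\big(-2t^2/\twonorm{c}^2\big).
\end{align*}
\end{corollary}

\begin{remark}
The first bound needs no convexity and no moments. Lemma \ref{lem:kneser} shows that it fails if $K$ is replaced by any function of the fractional chromatic number of a dependency graph.
\end{remark}

\begin{proof}
With $S_k := \{i : X_i = Y_i^k\}$ we have, almost surely,
\begin{align*}
f(X) \leq \sum_{k=1}^Kf(X,S_k) = \sum_{k=1}^Kf(Y^k,S_k) \leq \sum_{k=1}^Kf(Y^k).
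\end{align*}
A union bound gives the first claim. For $s > 0$, convexity and the moment generating function bound of \citet{mcdiarmid} give $\E[e^{sf(X)/K}] \leq \E[e^{sf(Y)}] \leq \exp(s\E[f(Y)] + s^2\twonorm{c}^2/8)$. A Chernoff bound gives the second claim.
\end{proof}

\subsection{Covering Dependent Erd\H{o}s-R\'enyi Graphs}

Let $X$ be a Gaussian vector with standard marginals, indexed by the pairs in $[n]$. Let $G_p(X)$ be the graph whose edges are the pairs $e$ with $X_e \geq -\Phi\inv(p)$, where $\Phi$ is the standard Gaussian CDF. This is the dependent Erd\H{o}s-R\'enyi graph of \citet{roth} with edge probability $p$.

\begin{corollary}{Covering by Ordinary Erd\H{o}s-R\'enyi Graphs}
\label{cor:erg}

There is a coupling with $K \leq C\lambda$ graphs $G_p^1,\dots,G_p^K$, each of law $G(n,p)$, such that almost surely, for all $p \in (0,1)$ simultaneously,
\begin{align*}
G_p^1\cap\dots\cap G_p^K \ \subseteq\ G_p(X) \ \subseteq\ G_p^1\cup\dots\cup G_p^K.
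\end{align*}
\end{corollary}

\begin{proof}
Take $G_p^k := G_p(Y^k)$ with the vectors of Theorem \ref{thm:main}.
\end{proof}

Since $K$ does not depend on $p$, statements about sparse graphs transfer with the same threshold. As an example, let $F$ be a graph containing a cycle. Let $m_2(F)$ be the maximum of $(e(F')-1)/(v(F')-2)$ over subgraphs $F'$ with $v(F') \geq 3$ vertices, where $e(F')$ counts edges. \citet{rr} show that there is $c_F > 0$ such that for $p \leq c_Fn^{-1/m_2(F)}$, with probability tending to one, the edges of $G(n,p)$ have a $2$-coloring without a monochromatic $F$. They also show that this order of $p$ is optimal for every fixed number of colors.

\begin{corollary}{Ramsey Properties under Dependence}

Suppose that $\lambda \leq \Lambda$ for all $n$ and that $p \leq c_Fn^{-1/m_2(F)}$. With probability tending to one, the edges of $G_p(X)$ can be colored with $C\Lambda$ colors without a monochromatic copy of $F$.
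\end{corollary}

\begin{remark}
The number of colors has to grow with $\Lambda$. Take $\lfloor n/m\rfloor$ disjoint cliques of size $m$ and use a single Gaussian variable for all edges of each clique, so that $\lambda = \binom m2$. At $p = c_Fn^{-1/m_2(F)}$ one of these cliques is present with high probability, and Ramsey's theorem applies to it.
\end{remark}

\begin{proof}
By a union bound, with probability tending to one all $K$ graphs in Corollary \ref{cor:erg} have a $2$-coloring without a monochromatic $F$. Label an edge of $G_p(X)$ by the first $k$ for which it lies in $G_p^k$, together with its color in that graph. This uses $2K$ labels.
\end{proof}

\subsection{Stationary Gaussian Sequences}

Definition \ref{def:chi} applies to infinite sequences as well, with $\chi = \infty$ if no finite $K$ exists. We take spectral densities with respect to the uniform probability measure on $[-\pi,\pi]$.

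\begin{corollary}{Sequences of Finite Chromatic Number}

Let $X = (X_i)_{i\in\Z}$ be a stationary Gaussian sequence with standard marginals. Then $\chi(X) < \infty$ if and only if its spectral measure has a bounded density $h$. In this case
\begin{align*}
\|h\|_\infty \leq \chi(X) \leq C\|h\|_\infty,
\end{align*}
and the coupling can be chosen jointly stationary.
\end{corollary}

\begin{remark}
No strong mixing is needed. If $h = 2$ on $[-\pi/2,\pi/2]$ and $h = 0$ elsewhere, the past of $X$ determines its entire future. Still, $X$ is obtained by switching between finitely many i.i.d.\ sequences.
\end{remark}

\begin{proof}
Let $\sigma$ be the spectral measure. All finite covariance matrices of $X$ have norm at most $\Lambda$ if and only if $\int|P|^2d\sigma \leq \frac{\Lambda}{2\pi}\int|P(\theta)|^2d\theta$ for all trigonometric polynomials $P$. This is equivalent to $\sigma$ having a density bounded by $\Lambda$. The lower bound in Theorem \ref{thm:main} thus gives necessity and $\|h\|_\infty \leq \chi(X)$.

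Conversely, let $K := \sup_N\chi((X_i)_{|i|\leq N}) \leq C\|h\|_\infty$. The couplings of $X$ with $K$ i.i.d.\ standard Gaussian sequences form a weakly compact set. Those fulfilling the covering condition for $|i| \leq N$ form nonempty closed subsets that decrease in $N$. Their intersection is nonempty, compact, convex and invariant under the shift. A limit point of the averaged shifts of any of its elements is a stationary coupling.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Once a coloring may depend on the data, the chromatic number becomes a spectral quantity for Gaussians. It is bounded whenever the ATE constant is, and also for many singular covariance matrices. \citet{roth} closes by asking whether there is a notion of dependence that ATE misses. The chromatic number is one: by Theorem \ref{thm:ate} it can be maximal while the ATE constant is arbitrarily close to one.

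We leave three questions open. First, our sign tests use that the potential is quadratic, and we do not know whether $\chi$ is bounded in terms of the condition number for strongly log-concave and log-smooth measures on $\R^n$. Second, our constants are far from optimized, and two colors may suffice close to the identity. Third, the coupling is obtained through paving and compactness, and it would be useful to sample it efficiently.

\section{Appendix}

\subsection{Comparison with Related Notions of Dependence}

\subsubsection{Approximate Tensorization of Entropy}

A law $\nu$ fulfills $\kappa$-ATE if $\operatorname{Ent}_\nu(f) \leq \kappa\sum_i\E[\operatorname{Ent}_{\nu(\cdot|X_{-i})}(f)]$ for all $f \geq 0$, where $X_{-i}$ omits the $i$-th entry of $X \sim \nu$. By \citet[Lemma 2.4 and Theorem 3.1]{alz}, this holds for a Gaussian with $\kappa$ the condition number of its covariance matrix, also when the entries $X_i$ are blocks of coordinates.

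\begin{theorem}{ATE Does Not Bound the Chromatic Number}
\label{thm:ate}

For all $n \geq 2$ and $\kappa > 1$ there is a random vector $X \in \R^n$ with standard Gaussian marginals that fulfills $\kappa$-ATE and has $\chi(X) = n$.
\end{theorem}

\begin{proof}
Let $\Sigma$ have unit diagonal and all other entries equal to $\rho > 0$, with $\rho$ so small that its condition number is at most $\kappa$. Then $X \sim \mathcal N(0,\Sigma\otimes\mathrm{Id}_d)$, viewed as $n$ entries in $\R^d$, fulfills $\kappa$-ATE for every $d$.

Call $x,x' \in \R^d$ aligned if $x\T x' > \rho d/2$. By the law of large numbers, with probability tending to one as $d \to \infty$, all pairs of entries of $X$ are aligned. Likewise, with probability tending to one, none of $n-1$ given vectors with law $(\gamma^d)^{\otimes n}$ contains an aligned pair. If these vectors covered $X$, two entries of $X$ would come from the same vector. Hence $\chi(X) = n$ for large $d$.

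Finally, apply an isomorphism of the probability spaces $(\R^d,\gamma^d)$ and $(\R,\gamma)$ to every entry. This changes neither $\chi$ nor the ATE constant.
\end{proof}

\subsubsection{Fractional Colorings}

The method of \citet{janson} writes a dependent sum as an average of independent sums and then uses convexity. The next lemma shows that such a decomposition gives no bound on $\chi$.

\begin{lemma}{Averaging Does Not Bound the Chromatic Number}
\label{lem:kneser}

For every $m \geq 1$ there are a random vector $X$ and a random index set $I$, independent of $X$, such that $X_I$ has independent entries given $I$ and $\P(i\in I) = 1/3$ for all $i$, but $\chi(X) = m+2$. Moreover, a subadditive statistic equals $m+2$ on $X$ and equals $1$ on independent entries with the same marginals, almost surely.
\end{lemma}

\begin{proof}
Let $G$ be the Kneser graph whose vertices are the $m$-subsets of $[3m]$ and whose edges join disjoint sets. Its chromatic number is $m+2$ by \citet{lovasz}. Attach independent uniform variables $U_e$ to the edges and let $X_i := (U_e)_{e\ni i}$. Then $G$ is a dependency graph, so $\chi(X) \leq m+2$. The vertices containing a uniformly chosen element of $[3m]$ form the required set $I$.

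Let $f(x,S)$ be the chromatic number of the graph on $S$ that keeps an edge $e = \{i,j\}$ of $G$ if $x_i$ and $x_j$ have the same $e$-th component. Then $f(X) = m+2$, while $f(Y) = 1$ almost surely for independent entries. The pathwise inequality in the proof of Corollary \ref{cor:subadditive} gives $\chi(X) \geq m+2$.
\end{proof}

\subsection{Auxiliary Results}

The following is a randomized form of the Koml\'os vector balancing theorem. The splitting argument and the choice of density are not ours. They come from the solution of the Koml\'os problem by \citet{gfl} and its simplification by \citet{kl}. We cite these two preprints from memory and give a complete proof. Passing to many copies to obtain a distribution of signs is the device already used in Lemma \ref{lem:spread}.

\begin{auxiliary}{Sub-Gaussian Vector Balancing}
\label{aux:balancing}

Let $\beta := 60$ and let $y_1,\dots,y_m \in \R^d$ fulfill $\twonorm{y_i} \leq r$ for some $r > 0$. There is a random $\tau \in \{\pm1\}^m$ such that $\|\sum_i\tau_iy_i\|_\infty \leq \beta r$ almost surely and
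\begin{align*}
\E[\exp(h\T\tau)] \leq \prod_{i=1}^m\cosh(\beta h_i) \quad\text{for all } h \in \R^m.
\end{align*}
\end{auxiliary}

\begin{proof}
\textit{Step 1: Splitting.} Let $P$ be a compactly supported probability density on $\R^k\times\{0,1\}^l$ with mean $\bar P$. Let $u_1,\dots,u_m \in \R^k$ act by translation on the first factor, and suppose that $\|P(\cdot + 6u_i) - P\|_1 \leq 2/3$ for all $i$. We claim that there are signs with
\begin{align*}
\bar P + \sum_{i=1}^m\tau_iu_i \in \conv\{P > 0\}.
\end{align*}
We use induction on $m$, for all $l$ at once. For $m = 0$, the mean lies in the convex hull of any set of full measure. For $m \geq 1$, let $P_\pm := P(\cdot\pm3u_m)$ and define a density with one more binary coordinate by
\begin{align*}
P'(x,0) := \tfrac12\max\{P_+(x),P_-(x)\}, \qquad P'(x,1) := \tfrac12\min\{P_+(x),P_-(x)\}.
\end{align*}
Its mean is $(\bar P,b)$ with $b = \frac12(1 - \frac12\|P_+ - P_-\|_1) \geq 1/3$. Sorting two numbers is a contraction in $\ell_1$, so $P'$ satisfies the hypothesis for $u_1,\dots,u_{m-1}$. Thus there are signs such that, with $x_0 := \bar P + \sum_{i<m}\tau_iu_i$, the point $(x_0,b)$ is a convex combination of points of $\{P' > 0\}$. The points with last coordinate $1$ have total weight $b$.

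If $P'(x,0) > 0$, at least one of $x\pm3u_m$ lies in $\{P > 0\}$. If $P'(x,1) > 0$, both do. Hence there is $s_0$ with $|s_0| \leq 1-b$ such that $x_0 + 3su_m \in \conv\{P > 0\}$ whenever $|s - s_0| \leq b$. Since $b \geq 1/3$, this interval contains $1/3$ or $-1/3$, which proves the claim.

\textit{Step 2: A nearly invariant density.} Let $P(x) := \prod_j\beta\inv\cos^2(\pi x_j/(2\beta))$ on the cube $[-\beta,\beta]^{d+m}$. The derivative of $\sqrt P$ in a direction $u$ has $L_2$-norm $\pi\twonorm{u}/(2\beta)$, because the cross terms vanish. By Cauchy-Schwarz,
\begin{align*}
\|P(\cdot + u) - P\|_1 \leq 2\big\|\sqrt{P(\cdot + u)} - \sqrt P\big\|_2 \leq \pi\twonorm{u}/\beta.
\end{align*}
For $u_i := (y_i/r, e_i) \in \R^{d+m}$ this gives $\|P(\cdot + 6u_i) - P\|_1 \leq 6\sqrt2\,\pi/60 < 1/2$.

\textit{Step 3: Many copies.} Let $\mathcal T_N$ be the set of $N$-tuples of points in the cube whose empirical measure is within $W_1$-distance $\delta_N$ of $P$. Choose $\delta_N \to 0$ such that $P^{\otimes N}(\mathcal T_N) \to 1$. The density $P^{\otimes N}$ conditioned on $\mathcal T_N$ is symmetric and so has mean zero. For large $N$ it satisfies the hypothesis of Step 1 for the $Nm$ vectors obtained by placing one $u_i$ in one of the $N$ blocks. We obtain $\tau^1,\dots,\tau^N \in \{\pm1\}^m$ with
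\begin{align*}
\Big(\sum_i\tau_i^1u_i,\ \dots,\ \sum_i\tau_i^Nu_i\Big) \in \conv\mathcal T_N.
\end{align*}
Every block lies in the cube, so $\|\sum_i\tau_i^sy_i\|_\infty \leq \beta r$ for all $s$. If $\varphi$ is convex and Lipschitz on the cube, its average over the blocks is at most $\int\varphi\,dP + \delta_N\operatorname{Lip}(\varphi)$ on $\mathcal T_N$, and thus on $\conv\mathcal T_N$. The last $m$ coordinates of block $s$ equal $\tau^s$. Taking for $\varphi$ the exponential of a linear function of these coordinates gives, for every $h$,
\begin{align*}
\frac1N\sum_{s=1}^N\exp(h\T\tau^s) \leq \prod_{i=1}^m\cosh(\beta h_i) + o(1).
\end{align*}
Any limit point of the empirical distributions of $\tau^1,\dots,\tau^N$ is a law as claimed.
\end{proof}

\end{document}
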